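\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lo}{\underline{x}}
\newcommand{\hi}{\overline{x}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\opt}{opt}

\title{On the optimal tightness of polynomial mixed monotone decomposition functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every polynomial is known to have a global polynomial mixed monotone decomposition function. In this paper, the trade-off between the degree of such a function and its tightness is determined. For a polynomial of degree $d\ge2$ in $n$ variables, the least possible degree is shown to be $2\lfloor d/2\rfloor+1$. For every larger $N$, a global decomposition function of degree at most $N$ is constructed whose monotonicity is certified by sums of squares. On every box of width $w$ in $[-1,1]^n$, it overestimates the exact range by at most a constant times $w\min\{1,n/N\}$. The constant is polynomial in $d$ and proportional to the sum of the absolute values of the coefficients. For fixed $d$, the factor $\min\{1,n/N\}$ is optimal in the worst case, jointly in $n$ and $N$. The lower bound holds already for quadratics, and even if monotonicity is required only on the cube. A semidefinite program that attains the rate up to a grid error is given, together with examples.
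\end{abstract}

\section{Introduction}

A decomposition function for a map $f$ is a function $g(x,y)$ that increases with $x$, decreases with $y$, and equals $f(x)$ when $y=x$. Maps that have one are called mixed monotone. Two evaluations of $g$ enclose the image of a box under $f$, and this makes decomposition functions a basic tool for reachability analysis and set-valued estimation \cite{CooganArcak,ADC,KY}.

The quality of the enclosure depends on the choice of $g$. Yang and Ozay \cite{YangOzay} constructed a tight decomposition function, which returns the exact range on every box; see \cite{ADC} for continuous time. Each evaluation of it is a global optimization problem. Functions that are easier to evaluate are obtained from Jacobian bounds \cite{YMO}. Khajenejad and Yong \cite{KY} found the tightest member of a family of remainder forms, and proved that its error vanishes at least linearly with the width of the box. Piecewise constructions for polynomial vector fields appear in \cite{AbateCoogan}.

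Tahir \cite[Theorems 1 and 2]{Tahir} proved that every polynomial has a decomposition function which is itself a polynomial and is valid on all of $\R^n$. In one variable, his function has the separable form $q(x)-r(y)$ and is computed from a Gram matrix. In several variables, it is assembled by a product rule that can triple the degree with each factor. No guarantee of closeness to the exact range is given there, and the computation of the tightest polynomial decomposition function is left as a question.

The contribution of this paper is an order-optimal quantitative form of Tahir's theorem. Let $p$ have degree $d\ge2$ in $n$ variables.
\begin{enumerate}
\item The least degree of a global polynomial decomposition function for $p$ is $d$ if $d$ is odd, and $d+1$ if $d$ is even (Theorem \ref{t:degree}).
\item Global decomposition functions of degree $N$, certified by sums of squares, come within $O(w\min\{1,n/N\})$ of the exact range on all boxes of width $w$ in $[-1,1]^n$ at once. The implied constant depends only on $d$ and on the $\ell_1$ norm of the coefficients (Theorem \ref{t:main}).
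\item For fixed $d$, this worst-case rate cannot be improved, even by polynomials that are decomposition functions on the cube only (Theorem \ref{t:lower}). The order $1/N$ is also exact for each individual $p$ that satisfies a mild non-monotonicity condition (Theorem \ref{t:each}).
\end{enumerate}
Hence global validity and a sum-of-squares certificate together cost only a factor depending on $d$ in the worst case. The separable form has to be abandoned for this: on a non-monotone univariate polynomial, it has a positive error that no degree removes (Proposition \ref{p:sep}).

Several known ideas are used. The function being approximated is the tight one of \cite{YangOzay}. Smoothing that preserves monotonicity goes back to Lorentz and Zeller \cite{LZ} and Beatson \cite{Beatson}, and multivariate versions are in \cite{Gal}. Polynomial kernels were used for positivity certificates on the cube by Laurent and Slot \cite{LS}, and high degree perturbations were used to produce sums of squares by Lasserre and Netzer \cite{LN}. The additional difficulty here is to keep the identity $g(x,x)=p(x)$ exactly, with an error proportional to $w$, monotonicity on all of $\R^{2n}$, and a degree linear in $n$. Further credits accompany the individual lemmas.

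\section{Preliminaries}

\subsection{Notation}
Let $I=[-1,1]$. Inequalities between vectors are element-wise, and $e_i$ is the $i$th coordinate vector. For $\lo\le\hi$, the box $[\lo,\hi]$ has width $\|\hi-\lo\|_\infty$. The derivative with respect to the $i$th scalar argument is $\partial_i$. Degree always means total degree. For a polynomial or power series $p=\sum_\alpha c_\alpha x^\alpha$, the norm $\|p\|_1=\sum_\alpha|c_\alpha|$ is submultiplicative and bounds $|p|$ on the cube. The letters $c$ and $C$ denote positive absolute constants whose values may change, and
\[
d^*=2\lfloor d/2\rfloor+1 .
\]
The probability measure $ds/(\pi\sqrt{1-s^2})$ on $I$, and its products, are denoted by $\mu$.

\subsection{Polynomials and sums of squares}
A polynomial is SOS if it is a sum of squares of polynomials or, equivalently, if it has a positive semidefinite Gram matrix \cite{Parrilo}. The SOS polynomials of bounded degree form a closed cone. Nonnegative binary forms are SOS. By a theorem of Hurwitz \cite{Hurwitz}, so is
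\begin{equation}\label{e:hurwitz}
\frac1{2k}\sum_{l=1}^{2k}u_l^{2k}-u_1u_2\cdots u_{2k}.
\end{equation}
The first lemma provides an increasing polynomial whose partial derivatives absorb every polynomial with small coefficients.

\begin{lemma}\label{l:absorb}
Let $s,k\ge1$. There is a polynomial $R_{s,k}$ of degree $2k+1$ in $s$ variables such that, for all $i$,
\begin{enumerate}
\item $\partial_iR_{s,k}+Q$ is SOS whenever $\deg Q\le2k$ and $\|Q\|_1\le1$;
\item $0\le\partial_iR_{s,k}\le s(6k+4)$ on $I^s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $a=(z_1+\dots+z_s)/s$ and $\Theta=1+\sum_jz_j^{2k}$, and define
\[
R_{s,k}=sa\Theta+s^2a^{2k+1}+s\sum_jz_j^{2k+1}.
\]
Then
\[
\partial_iR_{s,k}=\Theta+s\left[2k\,az_i^{2k-1}+(2k+1)(a^{2k}+z_i^{2k})\right].
\]
The bracket is a nonnegative binary form in $(a,z_i)$, so it is SOS. The second claim follows from this formula.

A signed monomial of degree at most $2k$ can be written as $-u_1\cdots u_{2k}$ with all $u_l\in\{\pm1,\pm z_1,\dots,\pm z_s\}$. Each $\Theta-u_l^{2k}$ is SOS, so \eqref{e:hurwitz} shows that $\Theta-u_1\cdots u_{2k}$ is SOS. The first claim follows because $Q$ is a convex combination of signed monomials.
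\end{proof}

Let $\cC_D$ be the closed convex cone generated by the products $\prod_jb_j(z_j)$, where the $b_j$ are univariate polynomials that are nonnegative on $I$ and $\sum_j\deg b_j\le D$. This cone contains the integrals of such products against nonnegative weights. Moreover, if $|b_j|\le B_j$ on $I$ and $\sum_j\deg b_j\le D$, then
\begin{equation}\label{e:signs}
\prod_{j=1}^sB_j\pm\prod_{j=1}^sb_j(z_j)
=2^{1-s}\sum_{\substack{\epsilon\in\{-1,1\}^s\\ \epsilon_1\cdots\epsilon_s=\pm1}}\ \prod_{j=1}^s\bigl(B_j+\epsilon_jb_j(z_j)\bigr)\in\cC_D .
\end{equation}

The next lemma says that elements of $\cC_D$ are SOS up to terms of high degree. Its method, Fej\'er--Riesz factorization followed by truncation of a square root series, is also used by Zhao and Gan \cite[Lemmas 3.2 and 5.1]{ZG}. A bound that is independent of the number of variables is needed here.

\begin{lemma}\label{l:truncate}
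Let $P\in\cC_D$ and $k\ge D$. Then $P=\sigma+Q$, where $\sigma$ is SOS, all monomials of $Q$ have degree in $(k,2k]$, and $\|Q\|_1\le10^D\int P\,d\mu$.
\end{lemma}
\begin{proof}
The polynomials of degree at most $D$ that have such a representation form a convex cone. This cone is closed, because $Q$ stays bounded along a convergent sequence. It is therefore enough to treat $P=\prod_jb_j(z_j)$.

Let $m_j=\deg b_j$. The Fej\'er--Riesz theorem gives $b_j(\cos\theta)=|\sum_{l=0}^{m_j}a_le^{\mathrm{i}l\theta}|^2$, and Parseval's identity gives $\sum_l|a_l|^2=\int b_j\,d\mu$. The power series of $t+\mathrm{i}\sqrt{1-t^2}$ has norm $3$. Hence $W_j(t)=\sum_la_l(t+\mathrm{i}\sqrt{1-t^2})^l$ satisfies $|W_j|^2=b_j$ on $I$ and
\[
\|W_j\|_1^2\le\sum_{l=0}^{m_j}9^l\int b_j\,d\mu\le10^{m_j}\int b_j\,d\mu .
\]
With $W=\prod_jW_j(z_j)$, it follows that $P=W\overline W$ as power series, where the bar conjugates the coefficients. Let $V$ be the part of $W$ of degree at most $k$, and put $\sigma=V\overline V=(\operatorname{Re}V)^2+(\operatorname{Im}V)^2$. The terms of $\sigma$ of degree at most $k$ agree with those of $W\overline W$, so they sum to $P$. Thus $-Q=\sigma-P$ consists of the remaining terms of $\sigma$, and $\|Q\|_1\le\|\sigma\|_1\le\|W\|_1^2\le10^D\int P\,d\mu$.
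\end{proof}

\subsection{Smoothing kernels}
The following is a form of the classical bell-shaped kernel construction (cf. \cite{LZ,Beatson}). A proof is included because estimates for both kernels are needed.

\begin{lemma}\label{l:kernel}
There is an absolute constant $C_0$ with the following property. Let $m\ge1$ and $\eta=C_0/m$. There are polynomials $\kappa_0(t,s)$ and $\kappa_1(t,s)$, nonnegative on $I^2$ and of degree at most $m$ in $t$, and a number $\lambda\in[0,1]$ with $1-\lambda\le\eta$, such that for $t\in I$
\begin{gather}
\int\kappa_0\,d\mu(s)=1,\qquad\int s\,\kappa_0\,d\mu(s)=\lambda t,\qquad\int\kappa_1\,d\mu(s)=\lambda,\label{e:mass}\\
\int(s-t)^2\kappa_j\,d\mu(s)\le\eta^2,\qquad\int|s-t|\,\kappa_j\,d\mu(s)\le\eta\qquad(j=0,1),\label{e:moments}\\
\frac{d}{dt}\int\varphi(s)\kappa_0(t,s)\,d\mu(s)=\int\varphi'(s)\kappa_1(t,s)\,d\mu(s)\quad\text{for all Lipschitz }\varphi.\label{e:commute}
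\end{gather}
\end{lemma}
\begin{proof}
Let $k=\lceil m/3\rceil$ and $F(v)=(\sin(kv/2)/\sin(v/2))^6$. Let $J(u)$ be the multiple of $\int_u^\pi F(v)\sin v\,dv$ that has mean $1$ on $[0,\pi]$. Then $J$ is a polynomial in $\cos u$ of degree $3k-2\le m$, and it is nonnegative and decreasing on $[0,\pi]$. Write $J(u)=1+2\sum_{l\ge1}\lambda_l\cos lu$. On $[0,\pi]$ one has $F(v)\le\min\{k,\pi/v\}^6$, and on $[0,1/k]$ one has $F(v)\ge(2k/\pi)^6$. Therefore
\[
\varsigma^2:=\frac1\pi\int_0^\pi u^2J(u)\,du
=\frac{\int_0^\pi v^3F(v)\sin v\,dv}{3\int_0^\pi vF(v)\sin v\,dv}\le\frac{Ck}{k^3}\le\frac{C}{m^2}.
\]
Also $0\le1-\lambda_l\le l^2\varsigma^2/2$. Choose $C_0$ so that $6\varsigma^2\le\eta^2$.

For $t=\cos\theta$ and $s=\cos\phi$ with $\theta,\phi\in(0,\pi)$, define
\begin{align*}
\kappa_0&=\tfrac12\bigl[J(\theta-\phi)+J(\theta+\phi)\bigr]=1+2\sum_l\lambda_lT_l(t)T_l(s),\\
\kappa_1&=\frac{\sin\phi}{2\sin\theta}\bigl[J(\theta-\phi)-J(\theta+\phi)\bigr]=2(1-s^2)\sum_l\lambda_lU_{l-1}(t)U_{l-1}(s),
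\end{align*}
where $T_l$ and $U_l$ are the Chebyshev polynomials. Both kernels are nonnegative, since $|\theta-\phi|\le\min\{\theta+\phi,2\pi-\theta-\phi\}$. Furthermore,
\[
\int\varphi\,\kappa_0\,d\mu=\frac1{2\pi}\int_{-\pi}^\pi\varphi(\cos(\theta-u))J(u)\,du .
\]
Differentiation in $\theta$ gives \eqref{e:commute}. The same formula gives $\int(s-t)^2\kappa_0\,d\mu\le\varsigma^2$ and $\int T_l\kappa_0\,d\mu=\lambda_lT_l(t)$. Hence $\int T_l'\kappa_1\,d\mu=\lambda_lT_l'(t)$, and \eqref{e:mass} holds with $\lambda=\lambda_1\in[0,1]$. In particular, $1-\lambda\le\min\{1,\eta^2\}\le\eta$. The cases $l=1,2,3$ yield
\[
\int(s-t)^2\kappa_1\,d\mu=(\lambda_1-2\lambda_2+\lambda_3)t^2+\frac{\lambda_1-\lambda_3}4\le2(1-\lambda_2)+\frac{1-\lambda_3}4\le6\varsigma^2 .
\]
The first moment bounds follow from the Cauchy--Schwarz inequality.
\end{proof}

\section{Background on Mixed Monotonicity}

\begin{definition}[cf. \cite{YMO,Tahir}]
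A function $g:\mathcal X\times\mathcal X\to\R$ is a \emph{decomposition function} for $p$ on $\mathcal X\subseteq\R^n$ if $g(x,x)=p(x)$ on $\mathcal X$, and $g(x,y)$ is nondecreasing in $x$ and nonincreasing in $y$. A polynomial $g$ with $g(x,x)=p(x)$ is a \emph{certified} decomposition function if all the polynomials $\partial_{x_i}g$ and $-\partial_{y_i}g$ are SOS.
\end{definition}

A certified decomposition function is a decomposition function on all of $\R^n$. For any decomposition function, both brackets in the \emph{excess}
\[
\ex_g(\lo,\hi)=\Bigl[g(\hi,\lo)-\max_{[\lo,\hi]}p\Bigr]+\Bigl[\min_{[\lo,\hi]}p-g(\lo,\hi)\Bigr]
\]
are nonnegative. Tightness will be measured by
\[
\varepsilon(g)=\sup\left\{\frac{\ex_g(\lo,\hi)}{\|\hi-\lo\|_\infty}:\ \lo,\hi\in I^n,\ \lo\le\hi,\ \lo\ne\hi\right\}.
\]
Let $E_N(p)$ be the infimum of $\varepsilon(g)$ over the polynomial decomposition functions for $p$ on $I^n$ of degree at most $N$. Let $E_N^{\rm sos}(p)$ be the infimum over the certified ones. Clearly $E_N(p)\le E_N^{\rm sos}(p)$. Other bounded boxes are reduced to $I^n$ by shifting and scaling the coordinates, and vector-valued maps are treated one component at a time.

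\subsection{The tight decomposition function}
For $x,y\in\R$, let $\opt^{(x,y)}$ denote the minimum over $[x,y]$ if $x\le y$, and the maximum over $[y,x]$ if $x\ge y$. Following Yang and Ozay \cite{YangOzay}, define
\[
\tau_f(x,y)=\opt_{\xi_1}^{(x_1,y_1)}\cdots\opt_{\xi_n}^{(x_n,y_n)}f(\xi),\qquad x,y\in\R^n .
\]
Then $\tau_f(x,x)=f(x)$. For $\lo\le\hi$, the numbers $\tau_f(\hi,\lo)$ and $\tau_f(\lo,\hi)$ are the maximum and the minimum of $f$ on $[\lo,\hi]$.

For a polynomial $f$ of degree at most $d$, put
\[
L_i=\|\partial_if\|_1,\quad M_{ij}=\|\partial_i\partial_jf\|_1,\quad M_i=\sum_jM_{ij},\quad L=\sum_iL_i,\quad M=\sum_iM_i .
\]
A monomial $c_\alpha x^\alpha$ contributes $|c_\alpha||\alpha|^2$ to $L+M$, so
\begin{equation}\label{e:LM}
L+M\le d^2\|f\|_1 .
\end{equation}
Finally, let $\gamma_i=\max\{\partial_if,0\}$ and $\gamma_{n+i}=\min\{\partial_if,0\}$. The function $\tau_f$ need not be smooth. The next lemma shows that the jumps of its gradient are small near the diagonal.

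\begin{lemma}\label{l:tau}
The function $\tau=\tau_f$ is Lipschitz on $I^{2n}$. Let $\nu\in\{i,n+i\}$, and let $(u,v)\in I^{2n}$ be a point at which $\partial_\nu\tau$ exists. Then $\partial_\nu\tau(u,v)$ lies in $[0,L_i]$ if $\nu=i$, and in $[-L_i,0]$ if $\nu=n+i$. Moreover, for all $\xi\in I^n$,
\begin{equation}\label{e:grad}
|\partial_\nu\tau(u,v)-\gamma_\nu(\xi)|\le\sum_jM_{ij}\bigl(|u_j-\xi_j|+|v_j-\xi_j|\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Let $\delta>0$, and suppose that $a\le\partial_if\le b$ on a box containing $u$, $u+\delta e_i$ and $v$. It is claimed that
\begin{equation}\label{e:increment}
\delta\max\{a,0\}\le\tau(u+\delta e_i,v)-\tau(u,v)\le\delta\max\{b,0\}.
\end{equation}
Each operation $\opt$ preserves order and commutes with adding constants. Thus the operations with index $j>i$ produce a function $\varphi(\xi_i)$ whose difference quotients lie in $[a,b]$, and those with $j<i$ preserve bounds on differences. It remains to prove \eqref{e:increment} for $\opt^{(u_i,v_i)}\varphi$.

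If $a\ge0$, then this quantity equals $\varphi(u_i)$ and the claim is clear. Let $a<0$. By splitting the increment at $v_i$, assume that $v_i\le u_i$ or $u_i+\delta\le v_i$. In the first case, a maximum is taken over an interval that is extended to the right by $\delta$. In the second case, a minimum is taken over an interval that is shortened from the left by $\delta$. In both cases the value does not decrease, and it increases by at most $\delta\max\{b,0\}$. This proves \eqref{e:increment}. The identity $\tau_f(u,v)=-\tau_{-f}(v,u)$ gives the corresponding bounds in the second argument, with $\min$ in place of $\max$.

These bounds imply the Lipschitz property. Letting $\delta\to0$ shows that $\partial_\nu\tau(u,v)$ lies between the minimum and the maximum of $\gamma_\nu$ on the box spanned by $u$ and $v$. The remaining claims follow because $|\partial_if|\le L_i$ and $|\partial_j\partial_if|\le M_{ij}$ on $I^n$.
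\end{proof}

\section{Decomposition Functions of Least Degree}

The first theorem extends the separable form of \cite[Theorem 1]{Tahir} to any number of variables, at the least possible degree. It is a first-order counterpart of the difference-of-convex decompositions of Ahmadi and Hall \cite{AH}.

\begin{theorem}\label{t:degree}
Let $d\ge2$, and let $p:\R^n\to\R$ be a polynomial of degree at most $d$. Then $p$ has a certified decomposition function $g(x,y)=q(x)-r(y)$ of degree at most $d^*$ with $\varepsilon(g)\le10d^4\|p\|_1$. If $\deg p=d$, then no polynomial decomposition function for $p$ on $\R^n$ has degree less than $d^*$.
\end{theorem}
\begin{proof}
Let $p=\sum c_\alpha x^\alpha$ and $k=\lfloor d/2\rfloor$. For $\alpha\ne0$, let $R_\alpha$ be the polynomial $R_{s,k}$ in the $s\le d$ variables that occur in $x^\alpha$. Put
\[
r=d\sum_{\alpha\ne0}|c_\alpha|R_\alpha,\qquad q=p+r .
\]
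The polynomial $\partial_ix^\alpha$ has degree at most $d-1\le2k$ and norm at most $d$. By Lemma \ref{l:absorb}, all $\partial_iq$ and $\partial_ir$ are SOS, and $\sum_i\partial_ir\le d^3(3d+4)\|p\|_1\le5d^4\|p\|_1$ on $I^n$. Since
\[
g(\hi,\lo)-g(\lo,\hi)=p(\hi)-p(\lo)+2\bigl(r(\hi)-r(\lo)\bigr),
\]
the excess is at most $2(r(\hi)-r(\lo))$. The bound on $\varepsilon(g)$ follows.

Conversely, let $\deg p=d$, and let $g$ be a decomposition function on $\R^n$ of degree $N$. Restriction to the diagonal gives $N\ge d$. Some partial derivative of $g$ has degree exactly $N-1$ and does not change sign. Hence $N-1$ is even, and $N\ge d^*$.
\end{proof}

Raising the degree cannot make a separable function tight, as the following observation shows.

\begin{proposition}\label{p:sep}
Let $p$ be a univariate polynomial that is not monotone on $I$. Every decomposition function $g(x,y)=q(x)-r(y)$ for $p$ on $I$ satisfies
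\[
2\varepsilon(g)\ge\int_{-1}^1|p'|\,dx-\Bigl(\max_Ip-\min_Ip\Bigr)>0 .
\]
\end{proposition}
\begin{proof}
The functions $q$ and $r$ are nondecreasing, and $p=q-r$. So $g(1,-1)-g(-1,1)=(q+r)(1)-(q+r)(-1)$ is at least the total variation of $p$. The total variation equals $\max p-\min p$ only if $p$ is monotone.
\end{proof}

\section{Nearly Tight Decomposition Functions}

The main result is stated next.

\begin{theorem}\label{t:main}
There is an absolute constant $C$ with the following property. Let $d\ge2$ and $N\ge d^*$, and let $p:\R^n\to\R$ be a polynomial of degree at most $d$. Then $p$ has a certified decomposition function $g$ of degree at most $N$ such that, for every box $[\lo,\hi]\subseteq I^n$,
\begin{equation}\label{e:main}
\ex_g(\lo,\hi)\le Cd^6\,\|p\|_1\min\Bigl\{1,\frac nN\Bigr\}\,\|\hi-\lo\|_\infty .
\end{equation}
If $N>20d^2n$, then $d^6$ can be replaced by $d^3$.
\end{theorem}

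The proof has two stages. First, the tight function is smoothed and its diagonal is repaired. This gives a decomposition function on the cube whose signed derivatives lie in $\cC_D$. Then Lemmas \ref{l:absorb} and \ref{l:truncate} turn it into a certified one, at an exponentially small cost on a slightly smaller cube.

\subsection{Construction on the cube}

\begin{proposition}\label{p:local}
Let $f:\R^n\to\R$ be a polynomial of degree at most $d$. Let $m\ge d\ge2$, $D=2nm$ and $\eta=C_0/m$. There is a polynomial $g_0$ of degree at most $D$ such that
\begin{enumerate}
\item $g_0(x,x)=f(x)$;
\item $\partial_{x_i}g_0$ and $-\partial_{y_i}g_0$ belong to $\cC_D$ and are at most $(1+10\eta)d^2\|f\|_1$ on $I^{2n}$;
\item $|g_0(x,y)-\tau_f(x,y)|\le15\eta\,d^2\|f\|_1\|x-y\|_\infty$ for all $x,y\in I^n$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $\tau=\tau_f$ and $K(x,u)=\prod_j\kappa_0(x_j,u_j)$. Let $K_i$ be the same product with $\kappa_1$ in the $i$th factor. All integrals are taken with respect to $\mu$ in $u,v\in I^n$. Define
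\[
G(x,y)=\iint\tau(u,v)K(x,u)K(y,v),\qquad h(x)=G(x,x)-f(x),
\]
and, with $\Gamma_i=\eta(5M_i+L_i)$,
\begin{equation}\label{e:g0}
g_0(x,y)=G(x,y)-h(x)+\sum_i\Gamma_i(x_i-y_i).
\end{equation}
This polynomial has degree at most $D$ and has the first property.

\medskip\noindent\emph{Second property.}
By \eqref{e:commute},
\[
\partial_{x_i}G=\iint\partial_i\tau(u,v)K_i(x,u)K(y,v),\qquad
\partial_{y_i}G=\iint\partial_{n+i}\tau(u,v)K(x,u)K_i(y,v).
\]
By Lemma \ref{l:tau}, the polynomials $\partial_{x_i}G$ and $-\partial_{y_i}G$ lie in $\cC_D$ and are at most $L_i$ on $I^{2n}$. It will be shown that
\begin{equation}\label{e:repair}
\Gamma_i\pm\partial_ih\in\cC_D .
\end{equation}
Given \eqref{e:repair}, the signed derivatives of $g_0$ lie in $\cC_D$ and are at most $L_i+2\Gamma_i$ on $I^{2n}$. The second property then follows from \eqref{e:LM}.

Set $y=x$ in the two formulas above, and exchange the names $u$ and $v$ in the second. This gives $\partial_ih=P_1+P_2$, where
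\begin{align*}
P_1(x)&=\iint\omega(u,v)K_i(x,u)K(x,v),\qquad \omega(u,v)=\partial_i\tau(u,v)+\partial_{n+i}\tau(v,u)-\partial_if(u),\\
P_2(x)&=\int\partial_if(u)K_i(x,u)-\partial_if(x).
\end{align*}
Since $\partial_if=\gamma_i+\gamma_{n+i}$, inequality \eqref{e:grad} with $\xi=u$ gives $|\omega|\le2\sum_jM_{ij}|u_j-v_j|$ almost everywhere. By \eqref{e:mass}, the integral $\pi_j=\iint|u_j-v_j|K_i(x,u)K(x,v)$ is a polynomial in $x_j$ alone, of degree at most $2m$. By \eqref{e:moments}, it is at most $2\eta$ on $I$. For fixed $(u,v)$, the product $K_i(x,u)K(x,v)$ is a generator of $\cC_D$. Therefore
\[
4\eta M_i\pm P_1=\iint\Bigl(2\sum_jM_{ij}|u_j-v_j|\pm\omega\Bigr)K_i(x,u)K(x,v)+2\sum_jM_{ij}(2\eta-\pi_j)\in\cC_D .
\]

To treat $P_2$, consider a monomial $x^\beta$ of $\partial_if$. The integral $\int u^\beta K_i(x,u)$ is a product $\prod_jb_j(x_j)$ with $\deg b_j\le m$ and $|b_j|\le1$ on $I$. By Lemma \ref{l:kernel}, $|b_j(t)-t^{\beta_j}|$ is at most $\beta_j\eta$ for $j\ne i$, and at most $(\beta_i+1)\eta$ for $j=i$. Write
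\[
\prod_jb_j(x_j)-x^\beta=\sum_j\ \prod_{l<j}b_l(x_l)\cdot\bigl(b_j(x_j)-x_j^{\beta_j}\bigr)\cdot\prod_{l>j}x_l^{\beta_l},
\]
and apply \eqref{e:signs} to each term. This is allowed because $\beta_l\le d\le m$. The result is $(|\beta|+1)\eta\pm(\prod_jb_j-x^\beta)\in\cC_D$. Summation over the monomials of $\partial_if$ gives $\eta(M_i+L_i)\pm P_2\in\cC_D$, and \eqref{e:repair} is proved.

\medskip\noindent\emph{Third property.}
Fix $x,y\in I^n$ and let $w=\|x-y\|_\infty$. Define
\[
\Lambda(u,v)=\sum_i\bigl(\gamma_i(x)u_i+\gamma_{n+i}(x)v_i\bigr),\qquad\rho=\tau-\Lambda .
\]
Let $\hat\rho$ be obtained from $\rho$ in the same way as $G$ was obtained from $\tau$. By \eqref{e:mass}, $G-\tau=\hat\rho-\rho-(1-\lambda)\Lambda$. Consequently,
\begin{equation}\label{e:split}
|g_0(x,y)-\tau(x,y)|\le|\Delta|+\eta Lw+\sum_i\Gamma_iw,\qquad
\Delta=(\hat\rho-\rho)(x,y)-(\hat\rho-\rho)(x,x).
\end{equation}
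For $\nu\in\{i,n+i\}$, inequality \eqref{e:grad} with $\xi=x$ reads
\begin{equation}\label{e:rho}
|\partial_\nu\rho(u,v)|\le\sum_jM_{ij}\bigl(|u_j-x_j|+|v_j-x_j|\bigr).
\end{equation}
It holds wherever the derivative exists, so it can be integrated along any segment parallel to a coordinate axis. Two cases are distinguished.

Suppose that $w\le\eta$. Moving from $(x,x)$ to $(x,y)$ one coordinate at a time gives $|\rho(x,y)-\rho(x,x)|\le Mw^2$. At any point $(x,y')$ of this path, \eqref{e:commute}, \eqref{e:rho} and \eqref{e:moments} give $|\partial_{n+i}\hat\rho|\le M_i(2\eta+w)$. Hence $|\Delta|\le Mw(2\eta+2w)\le4M\eta w$.

Suppose that $w>\eta$. Put $\delta_j=|u_j-x_j|+|v_j-y_j|$. Moving from $(x,y)$ to $(u,v)$ one coordinate at a time gives
\[
|\rho(u,v)-\rho(x,y)|\le\sum_{i,j}M_{ij}\,\delta_i(\delta_j+w).
\]
Under the probability density $K(x,u)K(y,v)$, each $\delta_j$ has second moment at most $4\eta^2$. Hence $|(\hat\rho-\rho)(x,y)|\le M(4\eta^2+2\eta w)$. The same estimate with $y=x$ gives $|(\hat\rho-\rho)(x,x)|\le4M\eta^2$. Thus $|\Delta|\le10M\eta w$.

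In both cases, the right side of \eqref{e:split} is at most $(15M+2L)\eta w$. An application of \eqref{e:LM} finishes the proof.
\end{proof}

\subsection{From the cube to the whole space}

\begin{proof}[Proof of Theorem \ref{t:main}]
If $N\le20d^2n$, then $\min\{1,n/N\}\ge1/(20d^2)$, and \eqref{e:main} follows from Theorem \ref{t:degree}. Suppose that $N>20d^2n$, and put
\[
m=\Bigl\lfloor\frac{N-1}{20dn}\Bigr\rfloor,\qquad D=2nm,\qquad k=5dD,\qquad A=2^{1/d}.
\]
Then $m\ge d$, $2k+1\le N$ and $N\le40dnm$. Let $g_0$ be given by Proposition \ref{p:local} for $f(x)=p(Ax)$, and note that $\|f\|_1\le2\|p\|_1$. With $R=R_{2n,k}$ and $B=2\cdot3^{-D}(1+10\eta)d^2\|p\|_1$, define
\begin{equation}\label{e:g}
g(x,y)=g_0(x/A,y/A)+B\bigl[R(x,-y)-R(y,-x)\bigr].
\end{equation}
This polynomial has degree at most $N$, and $g(x,x)=p(x)$.

\medskip\noindent\emph{Certification.}
Let $P$ be $\partial_{x_i}g_0$ or $-\partial_{y_i}g_0$, and write $P=\sigma+Q$ as in Lemma \ref{l:truncate}. All monomials of $Q$ have degree greater than $k$, and $A^{-k}=32^{-D}$. So $\tilde Q(x,y)=A^{-1}Q(x/A,y/A)$ satisfies
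\[
\deg\tilde Q\le2k,\qquad\|\tilde Q\|_1\le32^{-D}10^D(1+10\eta)d^2\|f\|_1\le B .
\]
The corresponding signed derivative of $g$ is
\[
A^{-1}\sigma(x/A,y/A)+\bigl[\tilde Q(x,y)+B(\partial_\nu R)(x,-y)\bigr]+B(\partial_{\nu'}R)(y,-x),
\]
where $\{\nu,\nu'\}=\{i,n+i\}$. The first term is SOS, and the other two are SOS by Lemma \ref{l:absorb}. Thus $g$ is certified.

\medskip\noindent\emph{Tightness.}
Let $x,y\in I^n$ and $w=\|x-y\|_\infty$. The points $(x,-y)$ and $(y,-x)$ differ by at most $w$ in each coordinate. Since $2n\le D$ and $d\le D$, Lemma \ref{l:absorb} gives
\[
|R(x,-y)-R(y,-x)|\le(2n)^2(6k+4)w\le34D^4w .
\]
Also $\tau_p(x,y)=\tau_f(x/A,y/A)$. Using $D^43^{-D}\le C/m$, it follows that
\[
|g(x,y)-\tau_p(x,y)|\le\bigl(30\eta d^2\|p\|_1+34D^4B\bigr)w\le\frac{Cd^2\|p\|_1}{m}\,w\le Cd^3\|p\|_1\frac nN\,w .
\]
It remains to apply this estimate at $(\hi,\lo)$ and at $(\lo,\hi)$.
\end{proof}

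\subsection{Computation by semidefinite programming}
The integrals in \eqref{e:g0} need not be evaluated in order to benefit from Theorem \ref{t:main}. Let $2/\delta$ be a positive integer, and let $\mathcal G$ be the uniform grid in $I^n$ with spacing $\delta$. For grid points $a\le b$, let $\Omega(a,b)$ be the maximum minus the minimum of $p$ over the finite set $\mathcal G\cap[a,b]$. Consider the problem
\begin{equation}\label{e:sdp}
\begin{aligned}
&\underset{g,\ t\ge0}{\text{minimize}}&&t\\
&\text{subject to}&&\deg g\le N,\quad g(x,x)=p(x),\quad\partial_{x_i}g\text{ and }-\partial_{y_i}g\text{ are SOS},\\
&&&g(b,a)-g(a,b)\le\Omega(a,b)+t\|b-a\|_\infty\quad\text{for all }a\le b\text{ in }\mathcal G .
\end{aligned}
\end{equation}
In terms of Gram matrices, this is a semidefinite program. For fixed $n$, its size is polynomial in $N$ and $1/\delta$. The next corollary shows that it finds the tightest certified function of degree at most $N$, up to an error of order $\delta$. This answers the question in \cite[\S4.1]{Tahir} about the choice of objective, for the criterion $\varepsilon$.

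\begin{corollary}\label{c:sdp}
Let $p$, $d$ and $N$ be as in Theorem \ref{t:main}. The optimal value of \eqref{e:sdp} is at most $E_N^{\rm sos}(p)+d^2\|p\|_1\delta/4$. For every feasible pair $(g,t)$ and every box in $I^n$,
\[
\ex_g(\lo,\hi)\le t\,\|\hi-\lo\|_\infty+2\bigl(t+d^2\|p\|_1\bigr)\delta .
\]
\end{corollary}
\begin{proof}
Let $L$ and $M$ be the quantities in \eqref{e:LM} for $f=p$. Multilinear interpolation on a grid cell has error at most $M\delta^2/8$. So the length of the range of $p$ on a grid box $[a,b]$ is at most $\Omega(a,b)+M\delta^2/4$. Since $\|b-a\|_\infty\ge\delta$ for $a\ne b$, every certified $g$ of degree at most $N$ is feasible with $t=\varepsilon(g)+M\delta/4$.

For the second claim, let $[a,b]$ be the smallest grid box containing $[\lo,\hi]$. Then $g(\hi,\lo)-g(\lo,\hi)\le g(b,a)-g(a,b)$ and $\|b-a\|_\infty\le\|\hi-\lo\|_\infty+2\delta$. Also, $\Omega(a,b)$ exceeds the length of the range of $p$ on $[\lo,\hi]$ by at most $2L\delta$.
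\end{proof}

\section{Optimality of the Rate}

The lower bounds rest on a variant of Bernstein's theorem on the approximation of $|t|$ \cite{Bernstein}, in which the approximating polynomial has a zero of high order.

\begin{lemma}\label{l:abs}
Let $\psi$ be a real univariate polynomial of degree at most $N$, where $N\ge1$, and let $\epsilon=\max_{t\in I}|\psi(t)-|t||$. Then $\epsilon\ge1/(40N)$. If $\ell\ge1$ and $t^{\ell+1}$ divides $\psi$, then $\epsilon\ge\frac1{20}\min\{1,\ell/N\}$.
\end{lemma}
\begin{proof}
The second claim is proved first. If $\ell\ge N$, then $\psi=0$ and $\epsilon=1$. Otherwise, put $\varphi=\psi/t$, $B=\max_I|\varphi|$ and $r=\ell/N$. By Bernstein's growth inequality \cite[Chapter 4]{DL}, $|\varphi|\le B(r+\sqrt{1+r^2})^N$ inside the ellipse with foci $\pm1$ and semi-minor axis $r$. In particular, $|\varphi|\le Be^\ell$ on the complex disc of radius $r$ about $0$. The maximum principle for $\varphi(t)/t^\ell$ now gives
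\[
|\varphi(t)|\le B(e|t|/r)^\ell\le B/4\qquad\text{for }|t|\le\delta:=r/(4e).
\]
For $\delta\le|t|\le1$, the value $|\varphi(t)|$ is within $\epsilon/\delta$ of $1$. Hence $B\le1+\epsilon/\delta$. Evaluation at $t=\delta$ gives $1-\epsilon/\delta\le(1+\epsilon/\delta)/4$, so $\epsilon\ge3\delta/5\ge r/20$.

For the first claim, apply the second with $\ell=1$ to $\frac12(\psi(t)+\psi(-t))-\psi(0)$, whose error is at most $2\epsilon$.
\end{proof}

\subsection{The worst case in every dimension}

\begin{theorem}\label{t:lower}
There is an absolute constant $c>0$ such that, for every $n\ge1$, some quadratic polynomial $p:\R^n\to\R$ with $\|p\|_1=1$ satisfies $E_N(p)\ge c\min\{1,n/N\}$ for all $N\ge2$.

In addition, let $g$ be a polynomial decomposition function for $x_1^2$ on $I^n$ of degree at most $N$. For every $w\in(0,1]$, some box of width $w$ in $I^n$ has excess at least $w/(80N)$.
\end{theorem}

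The idea is to encode a sparse system of parity constraints in the maximum of a quadratic. Polynomials of low degree cannot distinguish satisfiable right-hand sides of such a system from random ones. This device comes from Gallager's codes \cite{Gallager} and Grigoriev's degree lower bounds \cite{Grigoriev}.

\begin{proof}
For $|t|\le1/2$, the maximum of $x_1^2$ on the segment from $(t-w/2)e_1$ to $(t+w/2)e_1$ is $t^2+w^2/4+w|t|$. The upper bound that $g$ returns on this segment is a polynomial in $t$ of degree at most $N$. The additional claim follows from Lemma \ref{l:abs} after rescaling $t$. It also proves the first claim for $n<25$. From now on, let $n\ge25$, $n_0=\lfloor n/25\rfloor$, $m=8n_0$ and $\vartheta=10^{-5}$.

\medskip\noindent\emph{The parity system.}
For $l=1,\dots,m$, let $\chi_l(s)$ be a product of three of the variables $s_1,\dots,s_{n_0}$. Choose all $3m$ indices independently and uniformly. A product of $j$ of the $\chi_l$ is identically $1$ on $\{-1,1\}^{n_0}$ only if its $3j$ indices can be matched in equal pairs. This has probability at most $(3j)^{3j/2}n_0^{-3j/2}$. Moreover,
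\[
\sum_{1\le j\le\vartheta n_0}\binom mj\Bigl(\frac{3j}{n_0}\Bigr)^{3j/2}\le\sum_{j\ge1}\bigl(8e\,3^{3/2}\sqrt\vartheta\,\bigr)^j<1 .
\]
So the indices can be fixed in such a way that, for uniform $s\in\{-1,1\}^{n_0}$,
\begin{equation}\label{e:indep}
\E\prod_{l\in S}\chi_l(s)=0\qquad\text{whenever }1\le|S|\le\ell:=\max\{1,\lfloor\vartheta n_0\rfloor\}.
\end{equation}
The case $|S|=1$ is automatic, because $\chi_l$ is odd.

For $t\in I^m$, let $\Phi(t)=\max_s\frac1m\sum_lt_l\chi_l(s)$, the maximum being over $\{-1,1\}^{n_0}$. Since the $\chi_l$ are odd, $\Phi(zt)=|z|\Phi(t)$ for $z\in I$. Also $\Phi(\chi(s))=1$, where $\chi=(\chi_1,\dots,\chi_m)$. For uniform $\zeta\in\{-1,1\}^m$, the bound on the expected maximum of $2^{n_0}$ sub-Gaussian variables gives
\[
\E\,\Phi(\zeta)\le\sqrt{2n_0\ln2/m}<1/2 .
\]

\medskip\noindent\emph{The quadratic.}
Let $\Sigma_l(s)$ be the sum of the three factors of $\chi_l(s)$. For a sign vector $s$, there is exactly one pair $u_l,v_l\in\{-1,1\}$ with $\Sigma_l=u_l+2v_l$, and it has $u_l=\chi_l(s)$. For the other pairs, $(\Sigma_l-u_l-2v_l)^2\ge4$. Let $P_l$ be obtained by expanding this square and replacing the square of each variable by $1$. Define
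\[
p(t,s,u,v)=\frac1m\sum_{l=1}^m\Bigl(t_lu_l-\frac12P_l(s,u_l,v_l)\Bigr).
\]
This is a quadratic in $25n_0\le n$ variables with $1\le\|p\|_1\le19$. Any unused variables are fixed at $0$. Since $p$ is affine in each variable, its maximum over $(s,u,v)$ in the cube is attained at a sign vector. For given $s$, the $l$th term equals $t_l\chi_l(s)\ge-1$ at the distinguished pair, and is at most $-1$ at the other pairs. Hence this maximum is $\Phi(t)$.

\medskip\noindent\emph{The degree bound.}
Let $g$ be a decomposition function for $p$ on $I^n$ of degree at most $N$. Let $H(t)$ be the upper bound that it returns on the box in which $t$ is fixed and $(s,u,v)$ ranges over the cube. Then $H$ is a polynomial of degree at most $N$, and $0\le H-\Phi\le2\varepsilon(g)$ on $I^m$. Put
\[
\psi(z)=\E\,H(z\chi(s))-\E\,H(z\zeta).
\]
By \eqref{e:indep}, every monomial of degree at most $\ell$ has the same mean at $\chi(s)$ as at $\zeta$. Thus $z^{\ell+1}$ divides $\psi$. With $a=1-\E\,\Phi(\zeta)\ge1/2$, one has $|\psi(z)-a|z||\le2\varepsilon(g)$ on $I$. Lemma \ref{l:abs}, applied to $\psi/a$, gives $\varepsilon(g)\ge\frac1{80}\min\{1,\ell/N\}$. Finally, $\ell\ge\vartheta n/100$, and division of $p$ by $\|p\|_1$ completes the proof.
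\end{proof}

Theorems \ref{t:main} and \ref{t:lower} combine as follows.

\begin{corollary}\label{c:sharp}
For $n\ge1$, $d\ge2$ and $N\ge d^*$,
\[
c\min\Bigl\{1,\frac nN\Bigr\}\le\sup_pE_N(p)\le\sup_pE_N^{\rm sos}(p)\le Cd^6\min\Bigl\{1,\frac nN\Bigr\},
\]
where $p$ ranges over the polynomials in $n$ variables with $\deg p\le d$ and $\|p\|_1\le1$.
\end{corollary}

\subsection{Individual polynomials}
The order $1/N$ is not confined to specially constructed examples.

\begin{theorem}\label{t:each}
Let $p:\R^n\to\R$ be a polynomial of degree $d$ that satisfies at least one of these conditions:
\begin{enumerate}
\item $p$ is not monotone on some segment in $I^n$ parallel to a coordinate axis;
\item some $\partial_ip$ vanishes at an interior point of $I^n$ at which $\nabla\partial_ip\ne0$.
\end{enumerate}
Then there are constants $c_p,C_p>0$ such that $c_p/N\le E_N(p)\le E_N^{\rm sos}(p)\le C_p/N$ for all $N\ge d^*$.
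\end{theorem}
\begin{proof}
Both conditions force $d\ge2$, so the upper bound follows from Theorem \ref{t:main}. For the lower bound, a family of axis-parallel segments $[a(t),b(t)]\subseteq I^n$ is constructed for $t$ near $0$. The endpoints will be affine in $t$, the maximum of $p$ on each segment will be attained at an endpoint, and $\varphi(t)=p(b(t))-p(a(t))$ will have a simple zero at $0$.

Under the first condition, the restriction of $p$ to the given segment has an interior strict local extremum. Replacing $p$ by $-p$ and $g(x,y)$ by $-g(y,x)$ preserves the excess, so assume that it is a minimum. Choose two nearby points on opposite sides of it at which $p$ takes the same value, and translate both by $t$ along the segment. The derivative of the restriction is negative at the left point and positive at the right point, so $\varphi'(0)>0$. The maximum is attained at an endpoint because the restriction first decreases and then increases.

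If the first condition fails, then the maximum on every axis-parallel segment in $I^n$ is attained at an endpoint. Let $z$ be the point in the second condition, and let $v=\nabla\partial_ip(z)$. The polynomial $F(w,t)=(p(z+tv+we_i)-p(z+tv))/w$ satisfies $F(0,0)=0$ and $\partial_tF(0,0)=v^\top v>0$. By the implicit function theorem, for a small fixed $w>0$, the polynomial $F(w,\cdot)$ has a simple zero near $0$. Shifting $t$ gives the required family.

Rescale $t$ so that the family is defined for $t\in I$ and $\varphi(t)=a_0t(1-u(t))$, with $a_0\ne0$ and $|u|\le1/2$ on $I$. Let $g$ be a decomposition function on $I^n$ of degree at most $N$. The polynomial $H(t)=2g(b(t),a(t))-p(a(t))-p(b(t))$ satisfies $0\le H-|\varphi|\le4\varepsilon(g)$ on $I$. Therefore $|a_0|^{-1}H\sum_{j<N}u^j$, which has degree at most $dN$, is within $8\varepsilon(g)/|a_0|+2^{-N}$ of $|t|$. Lemma \ref{l:abs} gives the lower bound for all large $N$. It extends to all $N\ge d^*$ because $E_N(p)$ is nonincreasing in $N$.
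\end{proof}

\begin{remark}
Some condition is needed. If no $\partial_ip$ changes sign on $I^n$, then evaluating $p$ at suitable corners is tight \cite{CooganArcak,KY}, and $E_N(p)=0$ for $N\ge d$. For $n=1$, this case and Theorem \ref{t:each} cover all polynomials. For general $n$, suppose that $\partial_ip$ changes sign on $I^n$. A polynomial has finitely many critical values, so the second condition holds for $p+\delta x_i$ for all sufficiently small $\delta\ne0$.
\end{remark}

\section{Examples}

\subsection{Example 1: A product of three variables}
For $p=x_1x_2x_3$, the product rule of \cite{Tahir} nests two decomposition functions for the square, each of degree at least $3$. By Theorem \ref{t:degree}, a cubic is enough. An explicit one is
\[
g(x,y)=\frac16\Bigl[(x_1+x_2+x_3)^3+\sum_ix_i^3-\sum_{i<j}(y_i+y_j)^3\Bigr].
\]
The polarization identity gives $g(x,x)=p(x)$, and the signed partial derivatives are visibly SOS.

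\subsection{Example 2: Tighter than every separable function}
The range of $p=x^2$ on $I$ has length $1$. By the proof of Proposition \ref{p:sep}, every separable decomposition function returns an interval of length at least $2$. The function in \cite[Example 1]{Tahir}, shifted by a constant, returns length $8/3$. Now put $a=(x+y)/2$ and $b=1+(x-y)/3$, and let
\[
g(x,y)=a^2b^3+\frac3{20}(b^5-1).
\]
Then $g(x,x)=x^2$, $\partial_xg=b^2(a+b/2)^2$ and $-\partial_yg=b^2(a-b/2)^2$. So $g$ is certified, and $g(1,-1)-g(-1,1)=781/405<2$. By Theorem \ref{t:main}, certified functions of degree $N$ reduce this length to $1+O(1/N)$.

\subsection{Example 3: Reachable sets}
Consider $x[k+1]=F(x[k])+u[k]$, where $F$ is a polynomial map, $\underline u\le u[k]\le\overline u$, and $x[0]$ lies in a given box. Apply Theorem \ref{t:main} to each component of $F$ to obtain a vector $g$, and let $\varepsilon=O(1/N)$ be the largest of the values $\varepsilon(g_j)$. The iteration
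\[
\hi[k+1]=g(\hi[k],\lo[k])+\overline u,\qquad\lo[k+1]=g(\lo[k],\hi[k])+\underline u
\]
encloses the reachable sets for all $k$, wherever the boxes go, since $g$ is global.

Compare it with the same iteration for the tight decomposition function, started from the same box. Let $\delta_k$ be the largest distance between corresponding endpoints at step $k$, and let $L$ be a Lipschitz constant of $F$ on $I^n$ in the maximum norm. While both boxes lie in $I^n$, one has $\delta_{k+1}\le L\delta_k+2\varepsilon$. Suppose that the tight boxes stay in the interior of $I^n$ up to a fixed step $T$. For all large $N$, induction then gives
\[
\delta_k\le2\varepsilon\sum_{j<k}L^j=O(1/N),\qquad k\le T .
\]
The tight interval iteration is thus recovered in the limit, with no optimization at run time.

\section{Conclusions}
Global polynomial decomposition functions with sum-of-squares certificates were shown to approach the tight decomposition function on every bounded box. For polynomials of fixed degree $d\ge2$ and unit coefficient norm, the best worst-case excess per unit width on $[-1,1]^n$ is of order $\min\{1,n/N\}$. This holds at every degree $N$ from the least admissible one, $2\lfloor d/2\rfloor+1$, onward.

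Some questions remain. The power of $d$ in Theorem \ref{t:main} has not been optimized. The exact order of $E_N^{\rm sos}(p)$ for polynomials outside Theorem \ref{t:each} is not determined here. Finally, the size of \eqref{e:sdp} grows exponentially with $n$, and versions that exploit sparsity would be of practical value.

\begin{thebibliography}{99}
\bibitem{AbateCoogan} M.~Abate and S.~Coogan. Computing robustly forward invariant sets for mixed-monotone systems. arXiv:2003.05912, 2020.
\bibitem{ADC} M.~Abate, M.~Dutreix, and S.~Coogan. Tight decomposition functions for continuous-time mixed-monotone systems with disturbances. arXiv:2003.07975, 2020.
\bibitem{AH} A.~A. Ahmadi and G.~Hall. DC decomposition of nonconvex polynomials with algebraic techniques. arXiv:1510.01518, 2015.
\bibitem{Beatson} R.~K. Beatson. The degree of monotone approximation. \emph{Pacific J. Math.}, 74:5--14, 1978.
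\bibitem{Bernstein} S.~Bernstein. Sur la meilleure approximation de $|x|$ par des polynomes de degr\'es donn\'es. \emph{Acta Math.}, 37:1--57, 1914.
\bibitem{CooganArcak} S.~Coogan and M.~Arcak. Efficient finite abstraction of mixed monotone systems. In \emph{Hybrid Systems: Computation and Control}, 2015.
\bibitem{DL} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{Gal} C.~S. Gal and S.~G. Gal. Shape-preserving multivariate polynomial approximation in $C[-1,1]^m$. \emph{Int. J. Math. Math. Sci.}, 2004(7):325--333, 2004.
\bibitem{Gallager} R.~G. Gallager. \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.
\bibitem{Grigoriev} D.~Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoret. Comput. Sci.}, 259:613--622, 2001.
\bibitem{Hurwitz} A.~Hurwitz. \"Uber den Vergleich des arithmetischen und des geometrischen Mittels. \emph{J. Reine Angew. Math.}, 108:266--268, 1891.
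\bibitem{KY} M.~Khajenejad and S.~Z. Yong. Tight remainder-form decomposition functions with applications to constrained reachability and guaranteed state estimation. arXiv:2103.08638, 2021.
\bibitem{LN} J.~B. Lasserre and T.~Netzer. SOS approximations of nonnegative polynomials via simple high degree perturbations. arXiv:math/0510456, 2005.
\bibitem{LS} M.~Laurent and L.~Slot. An effective version of Schm\"udgen's Positivstellensatz for the hypercube. arXiv:2109.09528, 2021.
\bibitem{LZ} G.~G. Lorentz and K.~L. Zeller. Degree of approximation by monotone polynomials I. \emph{J. Approx. Theory}, 1:501--504, 1968.
\bibitem{Parrilo} P.~A. Parrilo. Semidefinite programming relaxations for semialgebraic problems. \emph{Math. Program.}, 96:293--320, 2003.
\bibitem{Tahir} A.~M. Tahir. On the mixed monotonicity of polynomial functions. arXiv:2312.15517, 2023.
\bibitem{YMO} L.~Yang, O.~Mickelin, and N.~Ozay. On sufficient conditions for mixed monotonicity. \emph{IEEE Trans. Automat. Control}, 64:5080--5085, 2019.
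\bibitem{YangOzay} L.~Yang and N.~Ozay. Tight decomposition functions for mixed monotonicity. In \emph{58th IEEE Conference on Decision and Control}, pages 5318--5322, 2019.
\bibitem{ZG} Y.~Zhao and T.~Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976, 2026.
\end{thebibliography}

\end{document}
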